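# The Memory Needed for Hybrid Stabilization along Minimal Geodesics, with Applications to Spheres and Rigid Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory a hybrid controller needs if, suitably initialized, it is to steer a fully actuated kinematic system on a compact Riemannian manifold from every position to a setpoint along a shortest path. The answer depends on the largest multiplicity $m$ of a conjugate point at the end of a minimal geodesic from the setpoint. We consider Lipschitz feedback laws with a uniform convergence time. If $m\ge1$, the least Hausdorff dimension of the memory is $m$. For a fixed, sufficiently large Lipschitz constant and convergence time, the least number of modes giving excess length at most $\varepsilon$ is then of order $\varepsilon^{-m/2}$. If $m=0$, finitely many modes give exactly minimal paths, and we characterize their least number. The upper bounds are attained by smooth synergistic potential functions and their quantizations, with global exponential stability. The round $n$-sphere, $n\geq 2$, needs memory of dimension $n-1$. An axisymmetric rigid body with its kinetic energy metric needs exactly four modes if $I_3<2I_1$, and a two-dimensional memory otherwise.

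## 1 Introduction

### 1.1 Motivation and Problem Statement

In this paper, we study the stabilization of a point $r$ on a compact Riemannian manifold $M$ for the system

$$\dot x=\Pi(x)\omega,\qquad x\in M,\tag{1}$$

where $M$ is embedded in a Euclidean space, $\omega$ is the input and $\Pi(x)$ is the orthogonal projection onto $T_xM$. Continuous feedback cannot make $r$ globally asymptotically stable (Bhat and Bernstein, 2000). Synergistic hybrid feedback can, and it does so robustly. It stores a variable $y$ in a set $\mathcal Q$, descends a potential indexed by $y$, and resets $y$ when another potential is sufficiently lower. In the original designs $\mathcal Q$ is finite (Mayhew and Teel, 2013), and on $\mathrm{SO}(3)$ a scalar variable that flows and jumps can be used instead (Wang and Tayebi, 2020).

Casau, Mayhew, Sanfelice and Silvestre (2019) allowed $\mathcal Q$ to be any compact set. On the sphere $\mathbb S^n$ they used

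$$V(x,y)=\frac{1-r^\top x}{1-r^\top x+k(1-y^\top x)},\qquad \mathcal Q=\{y\in\mathbb S^n:r^\top y\le\gamma\},\tag{2}$$

with $k>0$ and $|\gamma|<1$. Besides global exponential stability, they obtained a striking property: after a reset, the state travels to $r$ along a minimal geodesic. Their controller stores $n$ real numbers, although finitely many modes suffice for stability.

This raises the question that we answer here. *Is a continuum of memory states the price of minimal paths, and exactly how much memory do minimal paths require on a given manifold?*

Several lines of work come close to this question. Nearly optimal robust stabilizers exist for broad classes of systems (Prieur and Trélat, 2006; Ancona and Bressan, 2007), but those results allow a loss of optimality and do not identify the least memory. Geodesic complexity (Recio-Mitter, 2020) counts the continuous rules needed to plan shortest paths. Those rules are open-loop and their domains need not be closed, so at most three are needed on any round sphere. Xiang and Li (2020) used the Borsuk–Ulam theorem to show that converting rotation matrices to quaternions takes four continuous maps. The number four in Section 5.2 has the same topological origin. To our knowledge, the memory required by exactly minimal feedback has not been determined before.

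### 1.2 Contributions

Let $m$ be the largest dimension of the kernel of $d\exp_r$ at the initial velocity of a minimal geodesic.

*Minimal paths on every compact manifold:* Theorem 1 gives a smooth synergistic potential function whose resets are followed by minimal geodesics. Its memory is $[0,1]^m$ if $m\ge1$ and is finite if $m=0$. The closed loop is globally exponentially stable and jumps at most once.

*Optimality of the dimension:* Theorem 3 shows that no Lipschitz controller with a uniform convergence time achieves minimal paths with memory of Hausdorff dimension below $m$. The controller need not be of gradient type, and its memory may evolve in any way.

*The cost of finite memory:* for $m\geq 1$ and a fixed, sufficiently large Lipschitz constant and convergence time, Theorems 2 and 3 show that excess length $\varepsilon$ costs $\frac m2\log_2(1/\varepsilon)+O(1)$ bits.

*The exact number of modes:* for $m=0$, Theorem 4 identifies the least number of modes with a coloring number of the directions at $r$.

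*Spheres and rigid bodies:* exactly one dimension of the memory in (2) can be removed when $n\ge2$. The 2-sphere, on which the thrust direction of a quadrotor evolves, is the only compact manifold on which every metric forces infinite memory. We also settle the case of axisymmetric rigid bodies.

Two classical ideas lie behind the construction. A semiconcave function is a minimum of smooth functions (Cannarsa and Sinestrari, 2004). A Lagrangian submanifold is generated locally by a family with as many parameters as the corank of its projection (Hörmander, 1971). Our family must in addition be global, and a minimizing parameter must remain minimizing along its own gradient flow. Rates of the form $N^{-2/d}$ are known in the max-plus approximation of value functions, with $d$ the state dimension (Gaubert, McEneaney and Qu, 2011). Here the relevant dimension is $m$.

Section 2 fixes the notation. Section 3 constructs the controllers, Section 4 proves the lower bounds, and Section 5 contains the applications. Two auxiliary lemmas are proved in the Appendix.

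## 2 Preliminaries

Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge1$. By Nash's theorem we take it to be isometrically embedded in a Euclidean space with norm $|\cdot|$. The symbol $\nabla$ denotes the Riemannian gradient in $x$. We write $d(x)$ for the Riemannian distance from $x$ to $r$, and set $E:=d^2/2$.

Let $\exp$ be the exponential map at $r$, let $c_v(t):=\exp(tv)$, and let $\Sigma$ be the unit sphere of $T_rM$. The *cut time* $\ell(\theta)$ of $\theta\in\Sigma$ is the last time up to which $c_\theta$ is minimal. Define

$$\iota:=\min_\Sigma\ell,\qquad K:=\{t\theta:\theta\in\Sigma,\ 0\le t\le\ell(\theta)\},\qquad m:=\max_{v\in K}\dim\ker d\exp_v .$$

Two distinct directions are *partners* if they have the same cut point $\exp(\ell(\theta)\theta)$. We use the following standard facts (do Carmo, 1992, Chapters 3, 5 and 13).

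- The function $\ell$ is continuous and positive, and $\exp(K)=M$.
- The map $\exp$ is a diffeomorphism from the interior of $K$ onto the complement of the cut locus. Points of that complement have a unique shortest path to $r$, and $d$ is smooth there except at $r$.
- If $d\exp$ is invertible at $\ell(\theta)\theta$, then $\theta$ has a partner.
- The kernel of $d\exp_v$ is orthogonal to $v$, so $m\le n-1$.

If $m=0$, then $\exp$ is locally injective on the compact set $K$, so the distance between partners is bounded below. In that case the following number is finite:

$$\chi:=\text{the least number of closed sets that cover }\Sigma\text{, none containing two partners.}$$

Hybrid systems and their solutions are understood as in Goebel, Sanfelice and Teel (2012). The *length* of a solution is the length of its $x$-component, which never jumps. Our controllers satisfy the hybrid basic conditions, so their asymptotic stability is robust to small perturbations in the sense of Chapter 7 of that book. Statements about length concern the unperturbed system.

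## 3 Geodesic Synergistic Potential Functions

Let $\mathcal Q\subset\mathbb R^q$ be compact, and let $V$ be smooth on a neighborhood of $M\times\mathcal Q$. Write

$$V^y:=V(\cdot,y),\quad \nu(x):=\min_{y\in\mathcal Q}V(x,y),\quad \varrho(x):=\operatorname*{argmin}_{y\in\mathcal Q}V(x,y),\quad \mu:=V-\nu .$$

The following definition and controller are those of Casau et al. (2019), with $M$ in place of $\mathbb S^n$.

**Definition 1.** The function $V$ is a *centrally synergistic potential function with gap exceeding* $\delta>0$ if every $V^y$ is positive definite relative to $r$, and $\mu(x,y)>\delta$ whenever $x\ne r$ and $\nabla V^y(x)=0$.

The closed-loop system on $M\times\mathcal Q$ is

$$\begin{aligned}\dot x&=-\nabla V^y(x),&\dot y&=0,&&(x,y)\in C:=\{\mu\le\delta\},\\ x^+&=x,&y^+&\in\varrho(x),&&(x,y)\in D:=\{\mu\ge\delta\}.\end{aligned}\tag{3}$$

It satisfies the hybrid basic conditions, because $\mu$ is continuous and $\varrho$ has compact graph.

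**Definition 2.** A centrally synergistic $V$ is *geodesic* if, for some $\delta$ as in Definition 1, every maximal solution to (3) from a point $(x,y)$ with $y\in\varrho(x)$ converges to $\{r\}\times\mathcal Q$ and has length $d(x)$.

Casau et al. state their minimal-length property for solutions that start in $D$. Definition 2 asks for it at every position, when the memory is initialized by the controller's own reset rule.

**Theorem 1.** *Let $\mathcal Q=[0,1]^m$ if $m\ge1$, and $\mathcal Q=\{1,\dots,\chi\}$ if $m=0$. There is a smooth geodesic synergistic potential function $V$ on $M\times\mathcal Q$ with $\nu=E$. For each $\kappa>1$ and all sufficiently small $\delta>0$, it has gap exceeding $\delta$ and the following hold.*

*(a) A maximal solution to (3) from $(x_0,y_0)$ with $y_0\in\varrho(x_0)$ never jumps, and $x(t)=\exp(e^{-t}v)$ for some $v\in K$.*

*(b) A maximal solution from any $(x_0,y_0)$ jumps at most once, is defined for all $t\ge0$, has length at most $\kappa\,d(x_0)$, and satisfies*

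$$d(x(t,j))\le\sqrt\kappa\,e^{-t/\kappa}d(x_0).$$

### 3.1 Construction of the potential function

We first attach a label in $\mathcal Q$ to each minimal geodesic, so that the position and the label together determine the geodesic smoothly. Let $q:=\max\{m,1\}$.

**Lemma 1.** *There are finitely many closed sets $\Sigma_i$ covering $\Sigma$, and affine maps $\pi_i:T_rM\to\mathbb R^q$, with the following properties. The sets $\pi_i(\Sigma_i)$ are pairwise disjoint subsets of $\mathcal Q$. The map*

$$\Phi_i(v):=\big(\exp v,\ \pi_i(v/|v|)\big)$$

*is injective on $K_i:=\{t\theta:\theta\in\Sigma_i,\ \iota/2\le t\le\ell(\theta)\}$, and its differential is injective at every point of $K_i$.*

**Proof.** If $m=0$, take a cover that realizes $\chi$ and let $\pi_i\equiv i$.

Suppose that $m\ge1$, and fix $\theta\in\Sigma$. The kernel $W$ of $d\exp$ at $\ell(\theta)\theta$ has dimension at most $m$, so some linear map $\pi:T_rM\to\mathbb R^m$ is injective on $W$. Let $\Phi(v):=(\exp v,\pi(v/|v|))$. Since $W\perp\theta$, the differential of $\Phi$ at $\ell(\theta)\theta$ sends $w\in W$ to $(0,\pi(w)/\ell(\theta))$. It is therefore injective.

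At the other points of the segment $\{t\theta:\iota/2\le t\le\ell(\theta)\}$, the map $d\exp$ is already invertible. Moreover, $\Phi$ is injective on this compact segment. Hence $\Phi$ is an injective immersion on a neighborhood of the segment. By continuity of $\ell$, that neighborhood contains the corresponding segments of all directions in a small closed cap around $\theta$.

Finitely many such caps cover $\Sigma$. Composing their maps $\pi$ with homotheties and translations makes the images of the caps disjoint subsets of $[0,1]^m$. ∎

Define the closed set

$$Z:=\big(\{d\le\iota/2\}\times\mathbb R^q\big)\cup\bigcup_i\Phi_i(K_i)\subset M\times\mathbb R^q .$$

Define $\sigma:Z\to K$ by $\sigma(x,y)=\exp^{-1}x$ on the first set and by $\sigma=\Phi_i^{-1}$ on $\Phi_i(K_i)$. These definitions agree on overlaps, and $\exp\sigma(x,y)=x$. Labels are constant along rays, so

$$(x,y)\in Z,\ v=\sigma(x,y),\ s\in[0,1]\quad\Longrightarrow\quad(\exp(sv),y)\in Z,\ \ \sigma(\exp(sv),y)=sv.\tag{4}$$

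Let $R:=1+\max_\Sigma\ell$.

**Lemma 2.** *The map $\sigma$ extends to a smooth map from $M\times\mathbb R^q$ to $\{v:|v|<R\}$.*

**Proof.** The target is convex and $Z$ is closed. By a partition of unity, it suffices to extend $\sigma$ near each point of $Z$.

On $\{d<\iota\}\times\mathbb R^q$, the map $\exp^{-1}x$ is an extension. Any other point of $Z$ equals $\Phi_i(v)$ for exactly one $i$, and near it $Z$ coincides with $\Phi_i(K_i)$. As $\Phi_i$ is an immersion at $v$, there is a smooth map $\psi$ defined near $\Phi_i(v)$ with $\psi\circ\Phi_i=\mathrm{id}$ near $v$. Since $\Phi_i$ is a homeomorphism of the compact set $K_i$ onto its image, $\psi$ agrees with $\sigma$ at all points of $Z$ close to $\Phi_i(v)$. ∎

By Lemma A.1, there is a constant $A$ such that the smooth function

$$S(x,v):=\tfrac12|v|^2+\langle\dot c_v(1),x-\exp v\rangle+A|x-\exp v|^2\tag{5}$$

satisfies $S(x,v)\ge E(x)$ for all $x\in M$ and $|v|\le R$. Every closed subset of a manifold is the zero set of a smooth nonnegative function. Let $P$ be such a function for $Z$, and define on $M\times\mathbb R^q$

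$$V(x,y):=S(x,\sigma(x,y))+P(x,y).\tag{6}$$

**Proof of Theorem 1.** We have $V\ge E$, with equality exactly on $Z$. For every $x$ there is $y\in\mathcal Q$ with $(x,y)\in Z$. Thus each $V^y$ is positive definite relative to $r$, and

$$\nu=E,\qquad \varrho(x)=\{y\in\mathcal Q:(x,y)\in Z\}.$$

Let $(x,y)\in Z$ and $v=\sigma(x,y)$. The function $P$ has a minimum at $(x,y)$, and $S(x,\cdot)$ has an interior minimum at $v$. Their derivatives vanish there, so the chain rule gives

$$\nabla V^y(x)=\dot c_v(1).\tag{7}$$

By (4) and (7), the curve $t\mapsto\exp(e^{-t}v)$ solves $\dot x=-\nabla V^y(x)$, and $\mu=0$ along it. This proves (a).

Next, consider the points of $\{d\ge\iota/2\}\times\mathcal Q$ at which $V\ge\kappa E$ or $|\nabla V^y|^2\le2V/\kappa$. They form a compact set. This set misses $Z$, because $|\nabla V^y|^2=2V=2E$ on $Z$. Choose $\delta>0$ below the values of $\mu$ on this set. Since $V=E$ on $\{d\le\iota/2\}\times\mathcal Q$, we obtain

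$$E\le V\le\kappa E,\qquad|\nabla V^y|^2\ge2V/\kappa\qquad\text{on }C.\tag{8}$$

In particular, $C$ contains no critical point with $x\ne r$, so the gap exceeds $\delta$.

Every jump lands in $Z$, so by (a) there is at most one jump. A solution can flow until it reaches $D$, so maximal solutions are defined for all $t\ge0$. A solution that starts outside $C$ jumps at once, and (a) applies.

For a solution that starts in $C$, the initial value of $V$ is at most $\kappa E(x_0)$, and $V$ decreases at a jump. During flows with $x\neq r$, (8) gives

$$\dot V\le-\frac{2V}{\kappa},\qquad\frac{d}{dt}\sqrt{2V}\le-\frac{|\dot x|}{\sqrt\kappa}.$$

Integrating these inequalities and using $d\le\sqrt{2V}$ proves (b). ∎

**Remark 1.** No synergistic potential function gives minimal length from *all* pairs $(x,y)$. Some point $x_0$ has two shortest paths to $r$, since otherwise $M$ would be homeomorphic to the contractible set $K$. Take $y\in\varrho(x_0)$. For $x$ near $x_0$, the solution from $(x,y)$ must begin by flowing, with velocity close to $-\nabla V^y(x_0)\neq0$. This is the wrong direction for nearby points on at least one of the two paths. So the length bound in (b) cannot hold with $\kappa=1$.

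### 3.2 Quantized memory

Let $m\ge1$, and fix $V$, $\kappa$ and $\delta$ as above. Divide $[0,1]^m$ into $\lfloor N^{1/m}\rfloor^m$ equal cubes, and let $\mathcal Q_N$ be the set of their centers. Every point of $[0,1]^m$ is within $h:=\sqrt m\,N^{-1/m}$ of $\mathcal Q_N$. The *quantized controller* is (3) restricted to $M\times\mathcal Q_N$, with $\mu=V-E$ unchanged and with the reset rule

$$y^+\in\varrho_N(x):=\{y\in\mathcal Q_N:\operatorname{dist}(y,\varrho(x))\le h\}.$$

The map $\varrho_N$ has nonempty values and compact graph, so the hybrid basic conditions still hold.

**Theorem 2.** *There is $b>0$ such that, for all large $N$, the quantized controller satisfies conclusion (b) of Theorem 1, and every solution from $(x,y)$ with $y\in\varrho_N(x)$ has length at most $d(x)+bN^{-2/m}$.*

**Proof.** If $d(x)\le\iota/2$, every value of $y$ gives a minimal path without jumps. It remains to work near the compact set $Z^*:=Z\cap(\{d\ge\iota/2\}\times[0,1]^m)$.

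Let $\varphi_t(x,y)$ be the flow of $-\nabla V^y$, for $y\in\mathbb R^m$. Fix $t_1$ with $e^{-t_1}\max d<\iota/2$. By Theorem 1(a), the following open conditions hold on $Z^*$:

- $\nabla V^y(\varphi_t)\ne0$ and $\mu(\varphi_t,y)<\delta$ for all $t\in[0,t_1]$;
- $0<d(\varphi_{t_1})<\iota/2$.

They therefore hold on a compact neighborhood of $Z^*$ in $M\times\mathbb R^m$. From a point of this neighborhood the flow never reaches $\{\mu\geq\delta\}$, and it follows a minimal geodesic after time $t_1$. Its length is the smooth function

$$\Xi(x,y):=\int_0^{t_1}|\nabla V^y(\varphi_t(x,y))|\,dt+d(\varphi_{t_1}(x,y)).$$

If $(x,y_0)\in Z^*$, then $\Xi(x,y)\ge d(x)=\Xi(x,y_0)$ for all $y$ near $y_0$. Hence $\partial_y\Xi(x,y_0)=0$, and Taylor's formula gives $\Xi(x,y)\le d(x)+O(|y-y_0|^2)$ uniformly on $Z^*$. Taking $|y-y_0|\le h$ proves the length bound.

For large $N$ we have also shown that $\mu<\delta$ at all times after a jump. So there is at most one jump, and $V$ decreases across it. The estimates in (b) follow from (8) as before. ∎

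## 4 Lower Bounds on the Memory

The lower bounds use only the vector fields available to the controller. They make no assumption on how the controller chooses among them.

**Definition 3.** An *$L$-Lipschitz family* consists of a compact metric space $\mathcal Q$ and a map $f$ on $M\times\mathcal Q$, with $f(x,y)\in T_xM$, such that

$$|f(x,y)-f(x',y')|\le L\big(|x-x'|+\operatorname{dist}(y,y')\big).$$

It is *$(\varepsilon,T)$-efficient* if from every $x_0\in M$ there starts an absolutely continuous path $x:[0,\tau]\to M$, with $\tau\le T$ and $\dot x\in f(x,\mathcal Q)$ almost everywhere, such that

$$d(x(\tau))\le\iota/2,\qquad\int_0^\tau|\dot x|\,dt+d(x(\tau))\le d(x_0)+\varepsilon.\tag{9}$$

When $\mathcal Q$ is finite we may place its points far apart, so that only the Lipschitz constant in $x$ matters.

Consider a hybrid controller with compact memory set $\mathcal Q$ and Lipschitz feedback $f$. Suppose that the closed loop satisfies the hybrid basic conditions and that $\{r\}\times\mathcal Q$ is globally asymptotically stable. Convergence is then uniform (Goebel et al., 2012, Theorem 7.12), so complete solutions reach $\{d\le\iota/2\}$ within a common time $T$. If every position $x_0$ admits a memory value and a complete solution of length at most $d(x_0)+\varepsilon$, the family is $(\varepsilon,T)$-efficient.

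In particular, a geodesic synergistic potential function gives a $(0,T)$-efficient family. Here the time bound also follows directly, because $|\nabla V^y|$ is bounded below on $C\cap\{d\ge\iota/2\}$.

### 4.1 Cut loci with conjugate points

**Theorem 3.** *Let $m\ge1$ and $L,T>0$. There is $b_*>0$, depending only on $M,r,L,T$, with the following property. For every $\varepsilon\ge0$, every $(\varepsilon,T)$-efficient $L$-Lipschitz family, and every countable cover of $\mathcal Q$ by sets $\mathcal Q_i$ of diameters $\Delta_i$,*

$$\sum_i(\Delta_i+\sqrt\varepsilon)^m\ge b_*.\tag{10}$$

The proof compares two rates. At distance $s$ from a conjugate point, the optimal direction turns at rate $1/s$ in $m$ directions. A Lipschitz field whose speed is much larger than $s$ turns more slowly, so it matches the optimal direction only on a small set. On the other hand, a path cannot keep its speed of order $s$ and still leave in time $T$.

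**Proof.** The constants $b_1,b_2,\dots$ and $\varepsilon_0$ below depend only on $M,r,L,T$.

*Step 1: coordinates near a conjugate point.* Choose $\theta_0\in\Sigma$, with $\ell_0:=\ell(\theta_0)$, such that $W:=\ker d\exp_{\ell_0\theta_0}$ has dimension $m$. Write $z\in\theta_0^\perp$ as $z=a+w$, with $w\in W$ and $a\perp W$. Define

$$X(s,z):=\exp\Big((\ell_0-s)\frac{\theta_0+z}{|\theta_0+z|}\Big),\qquad U:=\partial_sX .$$

For $0\ne w\in W$, the derivative of $X(s,\cdot)$ at $z=0$ in the direction $w$ is a nontrivial Jacobi field that vanishes at $s=0$. Its derivative at $s=0$ is therefore nonzero. Thus $\partial_wX(0,0)=0$, while $\partial_wU(0,0)$ is injective.

Consequently there are $\alpha,B>0$ and $s_1\in(0,\iota/2)$ such that

$$|X(s,z)-X(s,z')|\le Bs|z-z'|,\qquad|U(s,z)-U(s,z')|\ge\alpha|z-z'|\tag{11}$$

whenever $|z|,|z'|\le s\le s_1$ and $z-z'\in W$. Set

$$\Lambda:=4LB/\alpha,\qquad s_0:=\tfrac12s_1e^{-\Lambda T-2}.$$

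Choose $\zeta\in(0,s_0]$ so small that the cut time exceeds $\ell_0-s_0$ in all directions with $|z|\le\zeta$. Let $\Omega:=[s_0,s_1]\times\{|z|\le\zeta\}$. Then $(s,z)$ are smooth coordinates near the tube $X(\Omega)$. On the tube, $s=\ell_0-d$, $U=\nabla s$ and $dz(U)=0$.

For $h\ge0$, let $\Gamma_h$ be the set of $(s,z)\in\Omega$ that have a *witness* $(x,y)\in M\times\mathcal Q$, meaning that

$$|x-X(s,z)|\le h,\qquad|f(x,y)|\ge\Lambda s,\qquad\Big|\frac{f(x,y)}{|f(x,y)|}-U(s,z)\Big|\le h .$$

The set $\Gamma_h$ is compact. We estimate its volume from both sides.

*Step 2: upper bound.* Suppose that $(s,a+w)$ and $(s,a+w')$ have witnesses whose memory values lie in the same $\mathcal Q_i$. Nonzero vectors satisfy

$$\Big|\frac u{|u|}-\frac{u'}{|u'|}\Big|\le\frac{2|u-u'|}{|u|}.\tag{12}$$

Together with (11), this gives

$$\alpha|w-w'|\le2h+\frac{2L\,(Bs|w-w'|+2h+\Delta_i)}{\Lambda s}=2h+\frac\alpha2|w-w'|+\frac{\alpha(2h+\Delta_i)}{2Bs}.$$

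Since $s\ge s_0$, it follows that $|w-w'|\le b_1(h+\Delta_i)$. Each slice of $\Gamma_h$ with $(s,a)$ fixed is thus covered by subsets of $W$ with these diameters. By Fubini's theorem,

$$\operatorname{vol}\Gamma_h\le b_2\sum_i(h+\Delta_i)^m.\tag{13}$$

*Step 3: efficient paths stay near their geodesics.* Let $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\in(0,s_0)$ is chosen below. Fix $z_0$ with $|z_0|\le\zeta/2$, and take a path as in Definition 3 from $X(2s_0,z_0)$. With $s(t):=\ell_0-d(x(t))$, condition (9) reads

$$\int_0^\tau(|\dot x|-\dot s)\,dt\le\varepsilon ,$$

and the integrand is nonnegative. The path ends outside the tube, because $\ell_0-s_1>\iota/2$. Let $t_1\le T$ be the first time at which it meets the boundary of the tube.

On $[0,t_1]$ put $u:=\dot x/|\dot x|-U$, with $u:=0$ where $\dot x=0$. Then $|\dot x|-\dot s=\frac12|\dot x||u|^2$ and $\dot z=|\dot x|\,dz(u)$. Hence

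$$\int_0^{t_1}|\dot x||u|^2dt\le2\varepsilon,\qquad\int_0^{t_1}|\dot x|\,dt\le s_1+\varepsilon.\tag{14}$$

By the Cauchy–Schwarz inequality, $|z(t)-z_0|\le b_3\sqrt\varepsilon$ on $[0,t_1]$. Also $s(t)\ge2s_0-\varepsilon>s_0$. Choose $\varepsilon_0$ with $b_3\sqrt{\varepsilon_0}<\zeta/2$. The path must then meet the boundary at $s(t_1)=s_1$.

*Step 4: lower bound.* The function $g:=\log s$ is absolutely continuous on $[0,t_1]$, and its range contains an interval of length $\Lambda T+2$. The image under $g$ of a measurable set $J$ has measure at most $\int_J|\dot x|/s\,dt$. Therefore:

- the times at which $|\dot x|<\Lambda s$ have an image of measure at most $\Lambda T$;
- by (14), the times at which $|u|^2>2\varepsilon/s_0$ have an image of measure at most $1$, and of measure zero if $\varepsilon=0$;
- the times at which $\dot x\in f(x,\mathcal Q)$ fails have an image of measure zero.

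The set $J$ of remaining times thus has an image $g(J)$ of measure at least $1$. So $s(J)$ has measure at least $s_0$.

For $t\in J$, choose $y$ with $\dot x(t)=f(x(t),y)$. By Step 3, the pair $(x(t),y)$ is a witness for $(s(t),z_0)$ with $h=b_4\sqrt\varepsilon$. Since $z_0$ was arbitrary,

$$\operatorname{vol}\Gamma_{b_4\sqrt\varepsilon}\ge s_0\operatorname{vol}\{|z|\le\zeta/2\}.$$

Comparing this with (13) proves (10) for $\varepsilon\le\varepsilon_0$. For $\varepsilon>\varepsilon_0$, a single term of the sum exceeds $\varepsilon_0^{m/2}$. ∎

**Corollary 1.** *Let $m\ge1$.*

*(a) The memory of every Lipschitz family that is $(0,T)$-efficient for some $T$ has positive $m$-dimensional Hausdorff measure. The least Hausdorff dimension of the memory is $m$, both for these families and for geodesic synergistic potential functions.*

*(b) Fix sufficiently large $L$ and $T$. For $0<\varepsilon\le1$, the least number of modes of an $(\varepsilon,T)$-efficient $L$-Lipschitz family lies between two positive constant multiples of $\varepsilon^{-m/2}$.*

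**Proof.** For (a), take $\varepsilon=0$ in (10) and use Theorem 1. For (b), covering $\mathcal Q$ by its $N$ points gives $N\varepsilon^{m/2}\ge b_*$. The reverse bound follows from Theorem 2, whose Lipschitz constant and decay estimate do not depend on $N$. ∎

Some regularity in $y$ is indispensable in (a). A space-filling curve turns the family of Theorem 1 into a continuous family indexed by $[0,1]$.

### 4.2 Cut loci without conjugate points

**Theorem 4.** *Let $m=0$. Every Lipschitz family that is $(0,T)$-efficient for some $T$ has at least $\chi$ modes, and a geodesic synergistic potential function attains this number.*

**Proof.** Theorem 1 gives the second assertion. For the first, let the family be $L$-Lipschitz, and put $X(s,\theta):=\exp((\ell(\theta)-s)\theta)$ and $U:=\partial_sX$.

The pairs of partners form a compact set, and partners reach their cut point with different velocities. So there is $\beta>0$ with $|U(0,\theta)-U(0,\theta')|\ge\beta$ for all partners. Choose $s_1\in(0,\iota/2)$ such that $|U(s,\theta)-U(0,\theta)|\le\beta/4$ for all $\theta$ and $0\le s\le s_1$. Set $\Lambda:=16L/\beta$ and $s_0:=s_1e^{-\Lambda T-1}$. For each mode $y$, define the closed set

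$$\Sigma_y:=\{\theta:\ f(X(s,\theta),y)=\lambda U(s,\theta)\text{ for some }s\in[s_0,s_1],\ \lambda\ge\Lambda s\}.$$

These sets cover $\Sigma$. Indeed, the shortest path from $X(s_0,\theta)$ to $r$ is unique, so a path satisfying (9) with $\varepsilon=0$ has the form $X(s(t),\theta)$ until $s$ reaches $s_1$. This happens within time $T$, which is impossible if $\dot s<\Lambda s$ almost everywhere.

Suppose that partners $\theta,\theta'$ lie in the same $\Sigma_y$, with parameters $s\ge s'$. The points $X(s,\theta)$ and $X(s',\theta')$ are within $2s$ of each other. By (12),

$$|U(s,\theta)-U(s',\theta')|\le4L/\Lambda=\beta/4 .$$

Hence $|U(0,\theta)-U(0,\theta')|\le3\beta/4$, a contradiction. There are therefore at least $\chi$ sets $\Sigma_y$. ∎

For example, a product of $n$ circles needs exactly $2^n$ modes. The farthest point is reached by $2^n$ mutual partners, and the closed orthants give an admissible cover.

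## 5 Application to Spheres and Rigid Bodies

In this section, the memory that is *needed* is the minimum in Corollary 1(a) or Theorem 4.

### 5.1 Spheres

On the round sphere $\mathbb S^n$, $n\ge2$, the antipode is conjugate to $r$ with multiplicity $n-1$. Minimal paths thus need memory of dimension $n-1$. In the setting of Corollary 1(b), the best excess length with $N$ modes is of order $N^{-2/(n-1)}$. The optimal dimension is attained explicitly by keeping only the boundary of the cap in (2).

**Proposition 1.** *Restrict the function (2) to $\mathcal Q_0:=\{y\in\mathbb S^n:r^\top y=\gamma\}$. It is then a geodesic synergistic potential function, with gap exceeding any positive*

$$\delta<\frac{2k(1+\gamma)}{1+2k(1+\gamma)}.$$

**Proof.** The only critical points of $V^y$ are $r$ and $y$ (Casau et al., 2019, Corollary A.1), and $V(y,y)=1$.

For $x\ne r$, minimizing $V(x,\cdot)$ amounts to minimizing $y^\top x$. The minimizer in $\mathcal Q_0$ lies on the meridian opposite to that of $x$, and every $y$ is a minimizer if $x=-r$. For $x\in\mathcal Q_0$ the minimum of $y^\top x$ is $2\gamma^2-1$, so $\nu(x)=1/(1+2k(1+\gamma))$. This gives the gap.

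The gradient of $V^y$ is the tangential part of a linear combination of $r$ and $y$, so the great circle through these points is invariant. On the meridian opposite to $y$, the only critical point is the minimum $r$. The flow therefore follows this meridian to $r$, and $\mu=0$ along it. ∎

On $\mathbb S^2$, the need for a continuum does not come from the symmetry of the round metric.

**Corollary 2.** *Every Riemannian metric on $\mathbb S^2$ needs a one-dimensional memory at every setpoint. Every other compact connected manifold without boundary has a metric and a setpoint for which finitely many modes suffice.*

**Proof.** The first assertion follows from Lemma A.2 and Corollary 1.

Weinstein (1968) proved that every compact manifold of dimension at least three has a metric and a point whose cut locus and conjugate locus are disjoint in the tangent space. This means that $m=0$. In lower dimensions, $m=0$ for the circle, for surfaces of nonpositive curvature, and for the round projective plane. These cover all remaining manifolds except $\mathbb S^2$, and Theorem 1 applies. ∎

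### 5.2 Attitude of an axisymmetric rigid body

Equip $\mathrm{SO}(3)$ with the left-invariant kinetic energy metric of a body whose principal moments of inertia are $I_1=I_2$ and $I_3$. Then (1) describes the attitude kinematics with the angular velocity as input. By invariance we may take $r$ to be the identity.

Let $\eta:=I_1/I_3-1$, and let $p\in[-1,1]$ be the axial component of the normalized angular momentum of a geodesic. We use the following results of Podobryaev and Sachkov (2016, Sections 5–7), stated in their rescaled time $\tau$. The conjugate times are due to Bates and Fassò (2007).

- The cut time is $\min\{\pi,\tau_0(p)\}$, where $\tau_0(p)$ is the first positive zero of $q_0(\tau):=\cos\tau\cos(\eta p\tau)-p\sin\tau\sin(\eta p\tau)$.
- If $\eta\le0$, the first conjugate time is $\pi$. If $\eta>0$, it exceeds $\pi/2$, and $\tau_0(p)\le\pi/2$.
- If $\eta\ge-1/2$, the cut locus is the projective plane of half-turns.

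**Corollary 3.** *If $I_3<2I_1$, minimal paths need exactly four modes. If $I_3\ge2I_1$, they need a memory of dimension two.*

**Proof.** Let $I_3<2I_1$, so that $\eta>-1/2$. If $\eta\le0$, then $q_0(\pi)=-\cos(\eta p\pi)<0$, hence $\tau_0(p)<\pi$. For either sign of $\eta$, the cut time is thus strictly less than the first conjugate time, and $m=0$.

The map $\Sigma\to\mathbb{RP}^2$ that sends a direction to its cut point is continuous and locally injective. By invariance of domain and compactness it is a covering, hence the universal covering. After a homeomorphism of $\Sigma$, partners are therefore exactly the antipodal pairs.

By the Lyusternik–Shnirel'man theorem (Matoušek, 2003, Theorem 2.1.1), one of any three closed sets covering $\mathbb S^2$ contains an antipodal pair. The radial projections of the four faces of a regular tetrahedron contain none. So $\chi=4$.

Now let $I_3\ge2I_1$. For $p=1$ we have $q_0(\tau)=\cos((1+\eta)\tau)$, so $\tau_0(1)\ge\pi$. The rotation about the symmetry axis is thus minimal up to its first conjugate point. The kernel of $d\exp$ there is a nonzero subspace of the plane orthogonal to the axis. It is invariant under rotations about the axis, because conjugation by them is an isometry. Hence it is the whole plane, and $m=2$. ∎

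The first case includes the bi-invariant metric, whose minimal geodesics are rotations about a fixed axis. The threshold $I_3=2I_1$ corresponds to a planar mass distribution, such as an idealized flat symmetric quadrotor.

## 6 Conclusions

For Lipschitz feedback with a uniform convergence time, minimal paths require a continuum of memory states exactly when some minimal geodesic from the setpoint ends at a conjugate point. The largest multiplicity of such a point is the least dimension of the memory, and it sets the rate at which finite memories approach optimality. Without such points, the least number of modes is $\chi$. In both cases, smooth synergistic potential functions achieve minimal paths with the least possible memory and give global exponential stability.

## A Auxiliary results

Both lemmas are classical, and we include proofs for completeness. The first expresses the semiconcavity of the squared distance. The second goes back to Myers (1935).

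**Lemma A.1.** *For $A$ large enough, the function (5) satisfies $S(x,v)\ge E(x)$ for all $x\in M$ and $|v|\le R$.*

**Proof.** Let $\xi$ be a small tangent vector at $\exp v$, and let $\xi(t)$ be the parallel field along $c_v$ with $\xi(1)=\xi$. The curve $t\mapsto\exp_{c_v(t)}(t\xi(t))$, $t\in[0,1]$, joins $r$ to $x:=\exp_{c_v(1)}\xi$. Its energy is at least $E(x)$ and is smooth in $(v,\xi)$. By the first variation formula, this energy equals

$$\tfrac12|v|^2+\langle\dot c_v(1),\xi\rangle+O(|\xi|^2),$$

uniformly in $|v|\le R$. Since $x-\exp v=\xi+O(|\xi|^2)$, the inequality holds for large $A$ whenever $|x-\exp v|$ is below a fixed positive number. For the remaining pairs $(x,v)$ it holds after increasing $A$, because the other terms are bounded. ∎

**Lemma A.2.** *If $M$ is diffeomorphic to $\mathbb S^2$, then $m=1$.*

**Proof.** Otherwise $m=0$. Then every direction has a partner, and the pairs of partners form a compact set. Choose partners $\theta,\theta'$ that make the least angle, and let $J\subset\Sigma$ be an open arc of that length between them.

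Minimal segments from $r$ with different directions meet only at $r$ and possibly at a common endpoint. So the segments of $\theta$ and $\theta'$, taken up to their cut point, form a Jordan curve.

Take $\theta''\in J$. By minimality of the angle, $\theta''$ is not a partner of $\theta$. Apart from $r$, its segment therefore lies in the component of the complement of the curve into which $J$ points. The segment of a partner of $\theta''$ has the same endpoint and also avoids the curve except at $r$, so it lies in the same component. That partner belongs to $J$, which contradicts the minimality of the angle. ∎
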